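# LARGE DEVIATIONS OF OBLIQUELY REFLECTED DIFFUSIONS AND STOCHASTIC APPROXIMATION ALGORITHMS IN ARBITRARY CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G\subset\mathbb R^d$ be compact and convex with nonempty interior. Consider a diffusion in $G$ with continuous coefficients and small nondegenerate noise, pushed in the direction $-\Gamma(x)n$ at a boundary point $x$ with outward normal $n$. If the matrix $\Gamma$ is continuous and has positive definite symmetric part, every family of weak solutions is shown to satisfy the large deviations principle, with an explicit action functional. The boundary need not be piecewise smooth, and the Skorokhod problem may have several solutions.

This class of directions is maximal in the following sense. For $d\ge3$, a continuous rule $n\mapsto\gamma(n)$ with $\langle\gamma(n),n\rangle>0$ admits a semimartingale reflected Brownian motion from every point of every convex body only if $\gamma(n)$ is parallel to $\Gamma n$ for such a matrix. In the plane the corresponding rules are the odd injective ones, and the principle is proved for these too. We also construct a convex body in $\mathbb R^3$ and a smooth rule, arbitrarily close to normal reflection, for which the completely-$\mathcal S$ condition holds but no large deviations principle does. The positive results extend to obliquely projected stochastic approximation with Gaussian noise.

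## 1. Introduction

The subject of this paper is the small noise behavior of a diffusion kept in a convex body (a compact convex set with nonempty interior) by oblique reflection. For normal reflection the large deviations principle was proved by Dupuis [9, Theorem 3.1], with Lipschitz coefficients and a diffusion matrix that is nondegenerate or has a nondegenerate block form. Section 6.4 of that paper leaves oblique reflection at a nonsmooth boundary unresolved, for lack of estimates on the Skorokhod problem. For nondegenerate noise, we prove the principle for every continuous rule of reflection that can be used in all convex bodies, and we determine these rules.

Smooth domains were treated by Anderson and Orey [1] and Doss and Priouret [8], and later by Kobylanski [15], who allows a $W^{2,\infty}$ boundary and a Lipschitz field of directions. Dupuis and Ishii [11] cover polyhedra in which the Skorokhod map is Lipschitz. For general convex sets, Ren, Xu and Zhang [19] extend Dupuis' theorem to maximal monotone operators and one-sided Lipschitz drifts, the reflection remaining normal. The last three works allow degenerate noise, but in all of them the controlled deterministic equation has a unique solution. On the construction of obliquely reflected processes in nonsmooth domains see Costantini [5], Dupuis and Ishii [12], and Gassous, Răşcanu and Rotenstein [13], who use directions $\Gamma(x)n$ with $\Gamma$ smooth and symmetric.

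Our results can be described as follows. Let $X^\varepsilon$ have continuous drift $b$ and continuous nondegenerate diffusion matrix $\varepsilon\sigma$, and let it be reflected along $-\Gamma(x)n$. Here $\Gamma$ is continuous and *positive definite*, by which we mean only that $\langle\Gamma v,v\rangle>0$ for $v\neq0$. Then for Borel sets of paths $A$,

$$-\inf_{A^\circ}S_x(T,\cdot)\le\liminf_{\varepsilon\to0}\varepsilon^2\log P\{X^\varepsilon\in A\}\le\limsup_{\varepsilon\to0}\varepsilon^2\log P\{X^\varepsilon\in A\}\le-\inf_{\bar A}S_x(T,\cdot),\tag{1.1}$$

where $S_x(T,\phi)$ is the least action of an input that can be reflected into $\phi$ (Theorem 3.1).

There is no restriction on the antisymmetric part of $\Gamma$, so neither the contraction principle nor uniqueness for the controlled equation is available. The theorem covers, for instance, the reflection matrices in the quadrant for which Bass and Burdzy [3] show that reflected Brownian motion has no strong solution. Our proof uses uniqueness only in tangent cones, and only for inputs along a fixed ray. This lets the process follow a path for a time $h$ with error $o(h)$, and the error is then corrected through the interior at cost $o(h)$.

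Two further results show that the hypothesis on the directions is the natural one.

* For $d\ge3$, a continuous rule that depends only on the normal, and yields a semimartingale reflected Brownian motion from every point of every convex body, must come from a positive definite matrix (Theorem 6.2, which also settles $d=2$).
* In a single convex body, the completely-$\mathcal S$ condition gives existence and the upper bound. It does not imply (1.1), for this or any other functional (Theorem 6.3).

Section 2 contains the definitions and the deterministic lemmas. Section 3 proves the main theorem, apart from facts about the action functional that are collected in section 4. Section 5 treats stochastic approximation and the existence of solutions. Section 6 gives the two converse results. It also treats degenerate noise for Lipschitz data and symmetric $\Gamma$, so that all of [9, Theorem 3.1] is included. Degenerate noise with nonsymmetric $\Gamma$ is not treated.

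## 2. Assumptions, definitions and the Skorokhod problem

Unless stated otherwise we assume the following.

**(A1)** $G$ is a convex body. We fix a closed ball in $G$, with center $x_0$ and radius $r_0>0$.

**(A2)** The vector $b(t,x)$ and the $d\times d_1$ matrix $\sigma(t,x)$ are continuous on $[0,T]\times G$. They are extended to $x\in\mathbb R^d$ through the nearest point projection $\Pi_G$.

**(A3)** $a=\sigma\sigma'$ is everywhere invertible.

Write $n(x)$ for the set of outward unit normals at $x\in G$, which is empty at interior points. Let $N(x)$ be the cone it generates, and let
$$\mathcal T_x=\{z:\langle n,z\rangle\le0\text{ for all }n\in n(x)\}.$$
All cones are convex and contain $0$. The graph of $n(\cdot)$ is closed, and $N(x)$ is pointed, that is, it contains no line. If $\phi$ is a path in $G$ and $n\in n(\phi(t))$, then $\langle n,\phi(\cdot)\rangle$ is maximal at $t$. Hence at interior times of differentiability
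$$\langle n,\dot\phi(t)\rangle=0\quad\text{for all }n\in n(\phi(t)).\tag{2.1}$$

**Directions of reflection.** A *reflection rule* is a continuous map $\gamma:G\times\mathbb S^{d-1}\to\mathbb S^{d-1}$ with $\langle\gamma(x,n),n\rangle>0$. It is *admissible* if, for each $x$,

* when $d\ne2$, $\gamma(x,n)=\Gamma(x)n/|\Gamma(x)n|$ for some positive definite matrix $\Gamma(x)$;
* when $d=2$, $\gamma(x,\cdot)$ is odd and injective. This includes the rules given by positive definite matrices.

More generally, a *reflection field* is a compact set $\mathcal R$ of triples $(x,n,\gamma)$ with $x\in\partial G$, $n\in n(x)$ and $|\gamma|=1$. The field of a rule consists of all $(x,n,\gamma(x,n))$ with $n\in n(x)$. Put
$$C(x)=\operatorname{conv}\{\gamma:(x,n,\gamma)\in\mathcal R\},\qquad D_x(z)=\operatorname{cone}\{\gamma:(x,n,\gamma)\in\mathcal R,\ \langle n,z\rangle=0\},$$
and $D(x)=D_x(0)$. We use two conditions.

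**(S)** There is $c>0$ such that for every $x\in\partial G$ some $e\in n(x)$ satisfies $\langle e,g\rangle\ge c$ for all $g\in C(x)$.

**(U) at $x$.** If $w\in D(x)$, and $z$ is a Lipschitz path in $\mathcal T_x$ with $z(0)=0$ and $\dot z\in[0,\infty)w-D_x(z)$ a.e., then $z\equiv0$.

Condition (S) is a uniform version of the completely-$\mathcal S$ condition of [6], [18]. Condition (U) is trivial at interior points.

**The Skorokhod problem.** For $\delta\ge0$, let $F^\delta(y)$ be the set of unit vectors $\gamma'$ such that $|x-y|\le\delta$ and $|\gamma-\gamma'|\le\delta$ for some $(x,n,\gamma)\in\mathcal R$. A pair of continuous paths $(\phi,\psi)$ on a compact interval is a *$\delta$-solution*, with input $\psi$, if
$$\operatorname{dist}(\phi,G)\le\delta,\qquad d\phi=d\psi-g\,d\ell,\qquad g(t)\in\operatorname{conv}F^\delta(\phi(t))\quad d\ell\text{-a.e.},$$
for some Borel $g$ and some continuous nondecreasing $\ell$ starting at $0$. A *solution* is a $0$-solution.

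A solution of the stochastic differential equation with reflection (SDER) from $x$ is a continuous adapted process $X^\varepsilon$ with $X^\varepsilon(0)=x$, on some filtered space with a Wiener process $W$, such that $(X^\varepsilon,Z^\varepsilon)$ is a.s. a solution, where
$$Z^\varepsilon(t)=x+\int_0^tb(s,X^\varepsilon)\,ds+\varepsilon\int_0^t\sigma(s,X^\varepsilon)\,dW.$$
Existence for rules satisfying (S) is shown in Lemma 5.2. Uniqueness is never used.

**Lemma 2.1.** *The field of an admissible rule satisfies (S), and satisfies (U) at every point.*

**Proof.** We first show that for each $x$ and each pointed closed cone $N\neq\{0\}$ there is a positive definite $\Gamma$ such that
$$\gamma(x,n)\in\Gamma N'\quad\text{whenever }n\text{ is a unit vector in a face }N'\text{ of }N.\tag{2.2}$$
Only $d=2$ needs an argument. If $N$ is a ray, use a rotation through an acute angle. Otherwise let $n_1,n_2$ be the extreme unit vectors of $N$, and let $\gamma_j=\gamma(x,n_j)$.

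The map $\gamma(x,\cdot)$ is an odd homeomorphism homotopic to the identity. It therefore carries the short arc from $n_1$ to $n_2$ onto the short arc from $\gamma_1$ to $\gamma_2$, with the same orientation. So the matrix $R_{ij}=\langle n_i,\gamma_j\rangle$ has positive diagonal and positive determinant. Define $\Gamma n_1=\gamma_1$ and $\Gamma n_2=\lambda\gamma_2$, with $\lambda>0$. Then (2.2) holds, and $\Gamma$ is positive definite when
$$(R_{21}+\lambda R_{12})^2<4\lambda R_{11}R_{22}.$$
This is true for $\lambda=|R_{21}/R_{12}|$ if $R_{12}R_{21}\ne0$, and for a sufficiently large or small $\lambda$ otherwise.

By separation, (S) follows if $\operatorname{dist}(C(x),\mathcal T_x)$ is bounded away from zero on $\partial G$. Suppose it is not. Carathéodory's theorem and compactness then give $x$, normals $n_0,\dots,n_d\in n(x)$, and a convex combination $g$ of the $\gamma(x,n_i)$ with $\langle g,n_i\rangle\le0$ for all $i$. Apply (2.2) to the cone $N$ generated by the $n_i$. Since $N$ is pointed, $g=\Gamma m$ with $0\ne m\in N$. Thus $0<\langle g,m\rangle\le0$, a contradiction.

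For (U), apply (2.2) to $N(x)$ and write $w=\Gamma m$ with $m\in N(x)$. At almost every time
$$\dot z=\Gamma(\lambda m-\nu),\qquad\lambda\ge0,\quad\nu\in N(x),\quad\langle\nu,z\rangle=0.$$
As in (2.1), $\langle\nu,\dot z\rangle=0$. Consequently
$$\lambda\langle m,\dot z\rangle=\langle\lambda m-\nu,\Gamma(\lambda m-\nu)\rangle,$$
so $\langle m,\dot z\rangle>0$ at almost every time at which $\dot z\ne0$. But $\langle m,z\rangle\le0=\langle m,z(0)\rangle$. Hence $\dot z=0$ a.e. Q.E.D.

**Remark.** Linear Lyapunov functions such as $-\langle m,z\rangle$ were used in the orthant by Chen [4]. A related use of definiteness without symmetry occurs in the theory of stable games [14]. The time changes below are a familiar device, see Kurtz [16], and Lemma 2.3 is a compactness theorem of the kind proved in [5].

**Lemma 2.2.** *Let $F_k(u)$ and $F(u)$, $u\in\mathbb R^d$, be sets of unit vectors, with $F(u)$ compact. Suppose that $\gamma\in F(u)$ whenever $\gamma_j\in F_{k_j}(u_j)$, $k_j\to\infty$, $u_j\to u$ and $\gamma_j\to\gamma$. Let*
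$$z_k\to z,\qquad\ell_k\to\ell,\qquad\int_0^\cdot g_k\,d\ell_k\to\eta$$
*uniformly, where $z$ is continuous, $\ell_k$ is continuous and nondecreasing, and $g_k\in\operatorname{conv}F_k(z_k)$ $d\ell_k$-a.e. Then $d\eta=g\,d\ell$ with $g\in\operatorname{conv}F(z)$ $d\ell$-a.e.*

**Proof.** The increments of $\eta$ are bounded by those of $\ell$, so $d\eta=g\,d\ell$ for some $g$. Fix $t$ and $\kappa>0$. For $s$ in a neighborhood of $t$ and all large $k$, the set $F_k(z_k(s))$ lies within $\kappa$ of $F(z(t))$, and is empty if $F(z(t))$ is empty. In the empty case $\ell$ is constant near $t$. Otherwise every quotient $\Delta\eta/\Delta\ell$ of increments near $t$ lies within $\kappa$ of $\operatorname{conv}F(z(t))$. The differentiation theorem for measures completes the proof. Q.E.D.

For the rest of this section we assume (S).

**Lemma 2.3.** *Let $(\phi_k,\psi_k)$ be $\delta_k$-solutions on a fixed interval, with $\delta_k\to0$ and $\psi_k\to\psi$ uniformly. Then $\{\phi_k\}$ is precompact, and $(\phi,\psi)$ is a solution for every limit point $\phi$.*

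*Consequently the solutions with input in a compact set $K$ form a compact set, and any neighborhood of that set contains all $\delta$-solutions with input in $K$ once $\delta$ is small.*

**Proof.** We claim that for each $\lambda>0$ there is $\theta>0$ with the following property: for any $\theta$-solution, $\ell$ increases by at most $\lambda$ on any interval where the input has oscillation at most $\theta$.

If not, take counterexamples with $\theta_k\to0$. For $0\le u\le\lambda$, let $\tau_k(u)$ be the first time in the offending interval at which $\ell_k$ has increased by $u$. Then
$$\phi_k(\tau_k(u))=\phi_k(\tau_k(0))-\int_0^ug_k(\tau_k(v))\,dv+O(\theta_k).$$
A subsequence converges uniformly to a Lipschitz path $z$ in $G$, and $-\dot z\in C(z)$ a.e. by Lemma 2.2. This contradicts (S) and (2.1).

By the claim, the $\ell_k$, and hence the $\phi_k$, are equicontinuous. Lemma 2.2 identifies the limits. Q.E.D.

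**Lemma 2.4.** *Let $(\phi,\psi)$ be a solution with $\psi$ absolutely continuous. Then $\ell$ and $\phi$ are absolutely continuous. For a.e. $t$, either $\dot\ell(t)=0$ or $c\dot\ell(t)\le\langle e,\dot\psi(t)\rangle$ for some $e\in n(\phi(t))$.*

**Proof.** Use $r=t+\ell(t)$ as parameter and put $f=dt/dr$. Then $\phi$ is absolutely continuous in $r$, with derivative $f\dot\psi-(1-f)g$, the first term being zero where $f=0$. At almost every $r$ with $f<1$, (S) and (2.1) give $c(1-f)\le f\langle e,\dot\psi\rangle$. Hence $f>0$ a.e., and $\ell$ is absolutely continuous in $t$ with $\dot\ell=(1-f)/f$. Q.E.D.

The next lemma takes the place of continuity of the Skorokhod map.

**Lemma 2.5.** *Suppose (U) holds at $x\in G$. Let $v$ be orthogonal to $n(x)$, let $w\in D(x)$, and let $\kappa>0$. For all small $h>0$, every $h^2$-solution on $[0,h]$ with*
$$|\phi(0)-x|\le h^2,\qquad\sup_{t\le h}|\psi(t)-\psi(0)-t(v+w)|\le h^2$$
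*satisfies $\sup_{t\le h}|\phi(t)-x-tv|\le\kappa h$.*

**Proof.** Suppose there are counterexamples with $h_k\to0$. For $u\in[0,1]$ set
$$y_k(u)=\frac{\phi_k(h_ku)-x}{h_k},\qquad m_k(u)=\frac{\ell_k(h_ku)}{h_k}.$$
Let $K=2+|w|/c$ and $K_k=\min(K,1+m_k(1))$. For $r\in[0,K]$ define $\tau_k(r)$ and $\lambda_k(r)=m_k(\tau_k(r))$ by
$$\tau_k(r)+\lambda_k(r)=\min(r,K_k).$$
Both functions are nondecreasing and 1-Lipschitz. With $g_k$ reparametrized accordingly,
$$y_k\circ\tau_k=\tau_k(v+w)-\int_0^\cdot g_k\,d\lambda_k+O(h_k).$$
Along a subsequence, $(y_k\circ\tau_k,\tau_k,\lambda_k)$ converges uniformly to a Lipschitz triple $(y,\tau,\lambda)$. Since $G-x\subset\mathcal T_x$ and $\pm v\in\mathcal T_x$, the path $z=y-\tau v$ lies in $\mathcal T_x$. It starts at $0$.

We apply Lemma 2.2 with
$$F_k(u)=F^{h_k^2}(x+h_ku),\qquad F(u)=\{\gamma:(x,n,\gamma)\in\mathcal R,\ \langle n,u\rangle=0\}.$$
To check its hypothesis, let $(x_j,n_j,\gamma_j)\in\mathcal R$ converge to $(x,n,\gamma)$, with $(x_j-x)/h_{k_j}\to u$. Then $u\in\mathcal T_x$, while $\langle n_j,x_j-x\rangle\ge0$. So $\langle n,u\rangle=0$, as required.

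Since $F(y)=F(z)$, we obtain $\dot z=\dot\tau w-\dot\lambda g$ with $g\in\operatorname{conv}F(z)$ $d\lambda$-a.e. By (U), $z\equiv0$. Thus $\int_0^Kg\,d\lambda=\tau(K)w$, and (S) gives $\lambda(K)\le|w|/c$. It follows that
$$\lim K_k=\tau(K)+\lambda(K)\le K-1.$$
Hence $\tau_k$ maps onto $[0,1]$ for large $k$. But then $z\equiv0$ says that $\sup_u|y_k(u)-uv|\to0$, a contradiction. Q.E.D.

## 3. Large deviations for reflected diffusions

Let $H(t,x,p)=\langle p,b(t,x)\rangle+\frac12\langle p,a(t,x)p\rangle$, and let $L(t,x,\cdot)$ be its Legendre transform. Under (A3),
$$L(t,x,\beta)=\tfrac12\big\langle\beta-b(t,x),\,a(t,x)^{-1}(\beta-b(t,x))\big\rangle.$$
Put $I(\phi,\psi)=\int_0^TL(t,\phi,\dot\psi)\,dt$ if $\psi$ is absolutely continuous, and $I(\phi,\psi)=\infty$ otherwise. The action functional on $C[0,T]$, with the supremum norm $\|\cdot\|$, is
$$S_x(T,\phi)=\inf\{I(\phi,\psi):(\phi,\psi)\text{ is a solution},\ \phi(0)=\psi(0)=x\},$$
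with $\inf\emptyset=\infty$. Lemma 4.3 evaluates the infimum.

With section 5 in view we allow small errors in the equation. An *approximate family* from $x$ consists of continuous adapted processes $(X^\varepsilon,Z^\varepsilon)$ with these properties.

1. $X^\varepsilon(0)=Z^\varepsilon(0)=x^\varepsilon$, where the nonrandom points $x^\varepsilon\in G$ tend to $x$.
2. $dZ^\varepsilon=b^\varepsilon dt+\varepsilon\sigma^\varepsilon dW$, where $b^\varepsilon,\sigma^\varepsilon$ are progressively measurable and uniformly bounded, and $a^\varepsilon=\sigma^\varepsilon(\sigma^\varepsilon)'$ has uniformly bounded inverse.
3. For every $\delta>0$ there are events $\Omega_{\varepsilon,\delta}$ with $\varepsilon^2\log P(\Omega_{\varepsilon,\delta}^c)\to-\infty$, on which $(X^\varepsilon,Z^\varepsilon)$ is a $\delta$-solution and $|b^\varepsilon-b(t,X^\varepsilon)|+|a^\varepsilon-a(t,X^\varepsilon)|\le\delta$ on $[0,T]$.

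Any family of solutions of the SDER from $x^\varepsilon\to x$ is an approximate family.

**Theorem 3.1.** *Assume (A1)–(A3). Let the reflection be given by an admissible rule or, more generally, by a field that satisfies (S), and (U) at every point. Then for every $x\in G$, every approximate family from $x$, and every Borel set $A\subset C[0,T]$:*

(i) *$S_x(T,\cdot)$ is lower semicontinuous;*

(ii) *$\{\phi:S_x(T,\phi)\le s\}$ is compact for $s<\infty$;*

(iii) $\displaystyle\limsup_{\varepsilon\to0}\varepsilon^2\log P\{X^\varepsilon\in A\}\le-\inf_{\bar A}S_x(T,\cdot)$;

(iv) $\displaystyle\liminf_{\varepsilon\to0}\varepsilon^2\log P\{X^\varepsilon\in A\}\ge-\inf_{A^\circ}S_x(T,\cdot)$.

**Comment.** The proof gives a local statement that is needed in section 6.3. Under (S) alone, (i)–(iii) hold, and
$$\liminf_{\varepsilon\to0}\varepsilon^2\log P\{\|X^\varepsilon-\phi\|<r\}\ge-S_x(T,\phi)\tag{3.1}$$
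for all $r>0$, provided (U) holds at $\phi(t)$ for almost every $t$.

Parts (i) and (ii) are proved in section 4. We shall use the standard consequence of the exponential martingale inequality and the Arzelà–Ascoli theorem that, for each $M$, there is a compact set $K_M\subset C[0,T]$ with
$$P\{Z^\varepsilon\notin K_M\}\le e^{-M/\varepsilon^2},\qquad\varepsilon\le1.\tag{3.2}$$
For a family of events write $\mathcal E(A_\varepsilon)=\liminf\varepsilon^2\log P(A_\varepsilon)$.

**Lemma 3.1.** *Let $s<t$, $\rho>0$ and $A_\varepsilon\in\mathcal F_s$. Let $\xi=\xi^\varepsilon$ be an $\mathcal F_s$-measurable absolutely continuous path on $[s,t]$, with $\xi(s)=0$ and $|\dot\xi|$ bounded by a constant. Put*
$$B_\varepsilon=A_\varepsilon\cap\Omega_{\varepsilon,\rho}\cap\Big\{\sup_{[s,t]}|Z^\varepsilon-Z^\varepsilon(s)-\xi|\le\rho\Big\}.$$
*If $\frac12\int_s^t\langle\dot\xi-b^\varepsilon,(a^\varepsilon)^{-1}(\dot\xi-b^\varepsilon)\rangle\le\Lambda$ on $B_\varepsilon$, then $\mathcal E(B_\varepsilon)\ge\mathcal E(A_\varepsilon)-\Lambda$.*

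**Proof.** Let $u=(\sigma^\varepsilon)'(a^\varepsilon)^{-1}(\dot\xi-b^\varepsilon)$ on $[s,t]$ and $u=0$ elsewhere. This process is bounded. By Girsanov's theorem, $\tilde W=W-\varepsilon^{-1}\int u$ is a Wiener process under a measure $Q$ that agrees with $P$ on $\mathcal F_s$, and
$$\frac{dP}{dQ}=\exp\Big[-\varepsilon^{-2}\Big(M+\tfrac12\int|u|^2\Big)\Big],\qquad M=\varepsilon\int\langle u,d\tilde W\rangle.\tag{3.3}$$
On $[s,t]$ we have $Z^\varepsilon-Z^\varepsilon(s)-\xi=\varepsilon\int_s^\cdot\sigma^\varepsilon d\tilde W$. Fix $\kappa>0$, and let $E$ be the part of $A_\varepsilon$ on which this process is bounded by $\rho$ and $|M|\le\kappa$.

Doob's inequality, conditionally on $\mathcal F_s$, gives $Q(E)\ge P(A_\varepsilon)/2$ for small $\varepsilon$. By (3.3), $Q(E\setminus\Omega_{\varepsilon,\rho})\le e^{C/\varepsilon^2}P(\Omega_{\varepsilon,\rho}^c)$. Therefore
$$P(B_\varepsilon)\ge e^{-(\Lambda+\kappa)/\varepsilon^2}\Big[\tfrac12P(A_\varepsilon)-e^{C/\varepsilon^2}P(\Omega_{\varepsilon,\rho}^c)\Big].$$
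The last term is negligible if $\mathcal E(A_\varepsilon)>-\infty$, and otherwise there is nothing to prove. Let $\kappa\to0$. Q.E.D.

Now fix $r>0$ and a solution $(\phi,\psi)$ from $x$ with $I(\phi,\psi)<\infty$. By Lemma 2.4, $\dot\phi\in L^2$. Define
$$A_\varepsilon(t;y,\rho)=\Big\{\sup_{[0,t]}|X^\varepsilon-\phi|<r,\ |X^\varepsilon(t)-y|\le\rho\Big\},\qquad V(t)=\inf_{\rho>0}\mathcal E\big(A_\varepsilon(t;\phi(t),\rho)\big).$$
Then $V\le0$ and $V(0)=0$.

**Lemma 3.2.** *There are $K<\infty$ and $r_1>0$ such that, whenever $h=t-s$ and $\Delta$ lie in $(0,r_1]$,*
$$V(t)\ge\mathcal E\big(A_\varepsilon(s;\phi(t),\Delta)\big)-K(h+\Delta^2/h).$$

**Proof.** Take $r_1\le1$ and put $y'=\phi(t)$. For $y\in G$, let $\pi_y$ be the polygonal path that visits
$$y,\qquad y+\tfrac h3(x_0-y),\qquad y'+\tfrac h3(x_0-y'),\qquad y'\tag{3.4}$$
at the times $s$, $s+h/3$, $s+2h/3$, $t$. It lies in the interior of $G$ during $(s,t)$.

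We show that the only solution $(f,\pi_y)$ with $f(s)=y$ has $f=\pi_y$. On the first leg, as long as $|f-y|<r_0$, every $e\in n(f)$ satisfies
$$\langle e,\dot\pi_y\rangle=\langle e,x_0-y\rangle\le-r_0+|f-y|<0.$$
By Lemma 2.4, $\ell$ vanishes on an initial interval. It cannot increase afterwards, because $\pi_y$ stays in the interior until time $t$.

Let $0<\rho'<r/2$. By this uniqueness, Lemma 2.3 and compactness of $G$, there is $\rho>0$ with the following property. For every $y\in G$, a $\rho$-solution that starts within $\rho$ of $y$, and whose input increments from time $s$ are within $\rho$ of $\pi_y-y$, stays within $\rho'$ of $\pi_y$.

Apply Lemma 3.1 to $A_\varepsilon(s;y',\Delta)$, with $y=\Pi_G(X^\varepsilon(s))$ and $\xi=\pi_y-y$. On this event $|y-y'|\le\Delta$. The speed of $\pi_y$ is then at most $\operatorname{diam}G+3\Delta/h$, so we may take $\Lambda=K(h+\Delta^2/h)$. If $r_1$ is small, $\pi_y$ also stays within $r/2$ of $\phi$. Hence $B_\varepsilon\subset A_\varepsilon(t;y',\rho')$. Since $\rho'$ was arbitrary, the lemma follows. Q.E.D.

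**Proof of (iv).** It suffices to prove (3.1). Take $\Delta=|\phi(t)-\phi(s)|+\rho$ in Lemma 3.2, let $\rho\to0$, and use the Cauchy–Schwarz inequality. This gives
$$V(t)\ge V(s)-K\int_s^t(1+|\dot\phi|^2),$$
first for small $t-s$ and then for all $s<t$. So $V$ is finite, and is the sum of a nondecreasing function and an absolutely continuous one. In particular it is differentiable a.e., and
$$V(T)\ge\int_0^T\dot V\,dt.\tag{3.5}$$

For almost every $t\in(0,T)$ the functions $V,\phi,\psi$ are differentiable at $t$, (U) holds at $\phi(t)$, and $w=\dot\psi(t)-\dot\phi(t)\in D(\phi(t))$. Fix such a $t$. By (2.1), $v=\dot\phi(t)$ is orthogonal to $n(\phi(t))$.

Let $\kappa\in(0,1)$ and let $h$ be small. Apply Lemma 3.1 on $[t,t+h]$ to $A_\varepsilon(t;\phi(t),h^2)$, with $\rho=h^2$ and $\xi(u)=(u-t)\dot\psi(t)$. By Lemma 2.5, on $B_\varepsilon$,
$$|X^\varepsilon(u)-\phi(t)-(u-t)v|\le\kappa h,\qquad t\le u\le t+h.$$
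By continuity of the coefficients we may therefore take $\Lambda=h[L(t,\phi(t),\dot\psi(t))+\kappa]$. Moreover
$$B_\varepsilon\subset A_\varepsilon\big(t+h;\ \phi(t+h+\kappa h),\ (2+|v|)\kappa h\big).$$
Lemma 3.2 on $[t+h,t+h+\kappa h]$ now gives
$$V(t+h+\kappa h)\ge V(t)-h\big[L(t,\phi(t),\dot\psi(t))+\kappa\big]-K\big[1+(2+|v|)^2\big]\kappa h.$$
Letting $h\to0$ and then $\kappa\to0$, we obtain $\dot V(t)\ge-L(t,\phi(t),\dot\psi(t))$. By (3.5), $V(T)\ge-I(\phi,\psi)$. Optimizing over $\psi$ proves (3.1). Q.E.D.

**Proof of (iii).** We use the usual exponential martingale argument, which needs no uniqueness (compare [10]). Fix $M$ and a number $s<\inf_{\bar A}S_x(T,\cdot)$. Let $\mathcal K$ be the compact set of solutions with input in $K_M$. We claim that every $(\phi,\psi)\in\mathcal K$ has a neighborhood $O$ with
$$\limsup_{\varepsilon\to0}\varepsilon^2\log P\{(X^\varepsilon,Z^\varepsilon)\in O,\ X^\varepsilon\in\bar A\}\le-s.\tag{3.6}$$

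This is trivial unless $\phi\in\bar A$ and $\phi(0)=\psi(0)=x$. In that case $I(\phi,\psi)>s$, and Lemma 4.1 provides a step function $p$ with
$$\Lambda_p(\phi,\psi):=\int_0^T\langle p,d\psi\rangle-\int_0^TH(t,\phi,p)\,dt>s.$$
The functional $\Lambda_p$ is continuous. Hence, for small $O$ and $\delta$, the random variable
$$\exp\Big[\varepsilon^{-2}\Big(\int_0^T\langle p,dZ^\varepsilon\rangle-\int_0^T\big(\langle p,b^\varepsilon\rangle+\tfrac12\langle p,a^\varepsilon p\rangle\big)dt\Big)\Big]$$
is at least $e^{s/\varepsilon^2}$ on $\Omega_{\varepsilon,\delta}\cap\{(X^\varepsilon,Z^\varepsilon)\in O\}$. Its mean is one, so (3.6) holds.

Cover $\mathcal K$ by finitely many such neighborhoods. By Lemma 2.3, for small $\delta$ their union contains $(X^\varepsilon,Z^\varepsilon)$ on $\Omega_{\varepsilon,\delta}\cap\{Z^\varepsilon\in K_M\}$. By (3.2) and (3.6), the left side of (iii) is at most $-\min(s,M)$. Let $M$ and $s$ increase. Q.E.D.

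## 4. Properties of the action functional

Here we assume (S) but not (U). The first two lemmas do not use (A3).

**Lemma 4.1.** *$I=\sup_p\Lambda_p$, the supremum being over step functions. In particular $I$ is jointly lower semicontinuous.*

**Proof.** Clearly $\Lambda_p\le I$. Suppose the supremum is finite at $(\phi,\psi)$. Then $\int\langle p,d\psi\rangle$ is bounded over step functions in the unit ball of $L^2$, so $\psi$ is absolutely continuous with $\dot\psi\in L^2$. The supremum may therefore be taken over all $p\in L^2$. With $a_k=a+k^{-1}\mathrm{Id}$, the choice $p=a_k^{-1}(\dot\psi-b)$ gives
$$\Lambda_p\ge\tfrac12\int_0^T\langle\dot\psi-b,a_k^{-1}(\dot\psi-b)\rangle\,dt,$$
which increases to $I$ as $k\to\infty$. Q.E.D.

**Lemma 4.2.** *Parts (i) and (ii) of Theorem 3.1 hold.*

**Proof.** If $I(\phi,\psi)\le s$, then $\dot\psi$ is bounded in $L^2$ in terms of $s$. By Lemmas 2.3 and 4.1, the solutions from $x$ with $I\le s$ form a compact set. So the infimum defining $S_x$ is attained when finite, and $\{S_x(T,\cdot)\le s\}$ is the projection of this compact set. Q.E.D.

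**Lemma 4.3.** *If $\phi$ is an absolutely continuous path in $G$ starting at $x$, then*
$$S_x(T,\phi)=\int_0^T\min_{w\in D(\phi(t))}L\big(t,\phi(t),\dot\phi(t)+w\big)\,dt.$$
*For all other paths $S_x(T,\phi)=\infty$. For a rule given by matrices, $D(y)=\Gamma(y)N(y)$.*

**Proof.** Lemma 2.4 gives the inequality $\ge$ and the statement about other paths. By (S), $D(\cdot)$ has closed graph and closed convex values. The minimizer $w(t)$ is therefore unique and measurable. Comparison with $w=0$ shows that $|w|\le C(1+|\dot\phi|)$.

Write $w=\lambda g$ with $g\in C(\phi)$ where $w\neq0$, taking the least possible $\lambda\ge0$. Then $\lambda$ is measurable and $\lambda\le|w|/c$. Thus $(\phi,\phi+\int_0^\cdot w)$ is a solution, with $d\ell=\lambda\,dt$, and it attains the stated value. Q.E.D.

## 5. Stochastic approximation

Let $\gamma$ be a reflection rule, and put $c_0=\min\langle\gamma(x,n),n\rangle>0$.

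**Lemma 5.1.** *There is a Borel map $\Pi^\gamma:\mathbb R^d\to G$, equal to the identity on $G$, such that for $z\notin G$ the point $y=\Pi^\gamma(z)$ satisfies*
$$z=y+\lambda\gamma(y,n)\quad\text{for some }n\in n(y),\ \lambda>0.$$
*In any such representation, $\lambda\le\operatorname{dist}(z,G)/c_0$.*

**Proof.** Each point outside $G$ is uniquely of the form $y+\lambda n$ with $n\in n(y)$ and $\lambda>0$. Send it to $y+\lambda\gamma(y,n)$, and leave $G$ fixed. This map is continuous. Its linear homotopy to the identity is proper, because the displacement from $y$ always has $n$-component at least $c_0\lambda$. So it has degree one and is onto.

The possible points $y$ form a correspondence with closed graph and compact values, which has a Borel selection. Finally, $\langle z-y',n\rangle\ge\langle z-y,n\rangle\ge c_0\lambda$ for all $y'\in G$. Q.E.D.

Fix any such map. Given times $0=t_0<t_1<\cdots$ and noise levels $\varepsilon_k$, set $X_0=Z(0)=x$ and
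$$\begin{aligned}dZ&=b(t_k,X_k)\,dt+\varepsilon_k\sigma(t_k,X_k)\,dW\quad\text{on }[t_k,t_{k+1}],\\X_{k+1}&=\Pi^\gamma\big(X_k+Z(t_{k+1})-Z(t_k)\big).\end{aligned}\tag{5.1}$$
Let $R_0=0$ and $R_k=X_k-X_{k-1}-Z(t_k)+Z(t_{k-1})$. We spread each correction over the following step:
$$X(t)=Z(t)+\sum_{j<k}R_j+\frac{t-t_k}{t_{k+1}-t_k}R_k,\qquad t_k\le t\le t_{k+1}.$$
This process is continuous and adapted. Let $\omega$ be the largest oscillation of $Z$ over a step with $t_k\le T$, and put $\omega'=(1+1/c_0)\omega$. By Lemma 5.1, $|R_k|\le\omega/c_0$. Hence
$$|X-X_k|\le\omega'\text{ on each such step, and }(X,Z)\text{ is an }\omega'\text{-solution on }[0,T].\tag{5.2}$$

Now let $b$ and $\sigma$ be independent of $t$, let the $\xi_k$ be independent standard Gaussian vectors, and consider
$$X_{k+1}=\Pi^\gamma\big(X_k+\alpha_kb(X_k)+\alpha_k\sigma(X_k)\xi_k/q_k\big),\qquad k\ge N,\quad X_N=x,$$
with $\alpha_k,q_k>0$. The case $q_k=1$ is of Robbins–Monro type, and $q_k\to0$ is of Kiefer–Wolfowitz type. Put $t_k^N=\alpha_N+\dots+\alpha_{k-1}$ and $\varepsilon_k^2=\alpha_k/q_k^2$. Let $\hat X^N$ be the piecewise linear path with value $X_k$ at $t_k^N$.

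**Theorem 5.1.** *Assume (A1)–(A3), and let $\gamma$ be admissible. Suppose that $\alpha_k\to0$, $\sum\alpha_k=\infty$, $\varepsilon_k\to0$, and*
$$\max_{k\ge N:\ t_k^N\le T}\big|\varepsilon_k^2/\varepsilon_N^2-h(t_k^N)\big|\to0\qquad(N\to\infty)$$
*for a continuous $h>0$. Then $\hat X^N$ satisfies (i)–(iv) of Theorem 3.1, with $\varepsilon=\varepsilon_N$ and with $\sigma$ replaced by $h(t)^{1/2}\sigma$.*

**Proof.** After a shift of the index, the algorithm has the law of (5.1). Stop $Z$ at the end of the last step that begins in $[0,T]$, and apply (3.2) on $[0,T+1]$. Since the mesh tends to zero, $\varepsilon_N^2\log P\{\omega>\delta\}\to-\infty$ for each $\delta>0$.

By (5.2), the pairs $(X,Z)$ form an approximate family for the coefficients $b$ and $h^{1/2}\sigma$. Also $\|\hat X^N-X\|\le3\omega'$, so the bounds of Theorem 3.1 pass from $X$ to $\hat X^N$. Q.E.D.

The same proof covers a constant gain $\alpha\to0$ with $q_k=1$, $\varepsilon^2=\alpha$ and $h=1$. The scheme also shows that Theorem 3.1 is not vacuous.

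**Lemma 5.2.** *Assume (A1) and (A2), and let $\gamma$ be a rule whose field satisfies (S). Then the SDER has a solution for every $x\in G$ and $\varepsilon>0$.*

**Proof.** Use (5.1) with $\varepsilon_k=\varepsilon$ and $t_k=kT/m$, and let $m\to\infty$. The inputs are tight, and $\omega\to0$ in probability. By (5.2) and Lemma 2.3, for each $\kappa>0$ there is a compact set of solutions, each neighborhood of which eventually contains $(X,Z)$ with probability at least $1-\kappa$. So $(X,Z,W)$ is tight, and in any weak limit $(X,Z)$ is a.s. a solution.

The increments of the limiting $W$ are independent of the joint past. Integrals of adapted processes against Wiener processes converge in law when integrands and integrators converge jointly [17]. This identifies the limit of $Z$ as required. Q.E.D.

## 6. Extensions and comments

### 6.1. Degenerate noise

When the controlled equation has a unique solution, the classical argument for the lower bound applies. We record it in order to include the degenerate case of [9, Theorem 3.1]. For normal reflection the statement is contained in [19].

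**Theorem 6.1.** *Assume (A1) and (A2), with $b,\sigma$ Lipschitz in $x$ uniformly in $t$. Let the rule be given by a Lipschitz, symmetric, positive definite $\Gamma(x)$. Then (i)–(iv) of Theorem 3.1 hold for solutions of the SDER, without (A3).*

**Proof.** The proofs of (i)–(iii) did not use nondegeneracy. Let $(\phi,\psi)$ be a solution from $x$ with $I(\phi,\psi)<\infty$. Then $\dot\psi=b+\sigma u$ for some $u$ with $\frac12\int|u|^2=I(\phi,\psi)$. By Lemma 2.4,
$$\dot\phi=b(t,\phi)+\sigma(t,\phi)u-\Gamma(\phi)m,\qquad m(t)\in N(\phi(t)),\quad m\in L^2.$$
For two solutions of this equation put $J=\langle\Gamma(\phi_1)^{-1}(\phi_1-\phi_2),\phi_1-\phi_2\rangle$. Since $\langle\phi_1-\phi_2,m_1-m_2\rangle\ge0$, symmetry and the Lipschitz conditions give
$$\dot J\le C(1+|u|+|m_1|+|m_2|)J.$$
So the solution from $x$ is unique.

Define $Q$ by (3.3) with this $u$. Under $Q$ the inputs $Z^\varepsilon$ are tight, and by Lemma 2.3 so are the pairs $(X^\varepsilon,Z^\varepsilon)$. Every limit solves the controlled equation. Thus $X^\varepsilon\to\phi$ and $M\to0$ in $Q$-probability, and (3.3) gives (3.1). Q.E.D.

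### 6.2. Admissibility is necessary

**Theorem 6.2.** *Let $d\ge2$, and let $\gamma=\gamma(n)$ be a reflection rule that does not depend on position. The following are equivalent.*

(a) *$\gamma$ is admissible.*

(b) *For all data satisfying (A1)–(A3), the SDER has solutions for every $x\in G$ and $\varepsilon>0$, and they satisfy (i)–(iv) of Theorem 3.1.*

(c) *In every convex polytope with nonempty interior, the SDER with $b=0$, $\sigma=\mathrm{Id}$ and $\varepsilon=1$ has a solution from every point.*

The next lemma is a form of the boundary property of Reiman and Williams [18]. The obstruction (6.1) below is the one by which they show that the completely-$\mathcal S$ condition is necessary in the orthant.

**Lemma 6.1.** *Let $X$ solve the SDER in a polytope, with $\sigma=\mathrm{Id}$. Let $\Phi$ be the relative interior of a face of codimension $k\ge2$, and let $P_\Phi$ be the orthogonal projection onto the span of its normals. Then a.s. the measure $1_{\{X\in\Phi\}}P_\Phi g\,d\ell$ vanishes.*

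**Proof.** For a fixed $y\in\Phi$, the process $Y=P_\Phi(X-y)$ has the form $Y(0)+\varepsilon B+A$. Here $B$ is a $k$-dimensional Wiener process and $A$ is continuous, adapted and of finite variation.

The functions $f_r(z)=(r^2+|z|^2)^{1/2}$ satisfy $|\nabla f_r|\le1$ and $\Delta f_r\ge(k-1)/f_r$. By Itô's formula, $\int_0^Tdt/f_r(Y)$ is bounded in probability as $r\to0$. Hence $\int_0^Tdt/|Y|<\infty$ a.s.

Next let $u_r(z)=z\zeta(z/r)$, where $\zeta$ is smooth, supported in the unit ball, and $\zeta(0)=1$. As $r\to0$, $u_r\to0$ uniformly and $Du_r\to1_{\{0\}}\mathrm{Id}$ boundedly. Also $|\Delta u_r(z)|\le C1_{\{|z|\le r\}}/|z|$. Itô's formula and dominated convergence give $\int_0^t1_{\{Y=0\}}dA=0$ for all $t$. The drift contributes nothing, since $\{t:Y(t)=0\}$ is Lebesgue null. Q.E.D.

**Proof of Theorem 6.2.** By Lemma 2.1, Lemma 5.2 and Theorem 3.1, (a) implies (b), and (b) clearly implies (c). Assume (c).

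Take linearly independent unit vectors $n_1,\dots,n_k$, with $k=2$ or $3$. Let $X$ be a solution from $0$ in
$$\{y\in[-1,1]^d:\langle n_j,y\rangle\le0\text{ for all }j\},$$
stopped on reaching the boundary of the cube. Suppose that only the facets contribute to the projection of $g\,d\ell$ onto the span of the $n_j$. Then
$$\text{no nonzero }m\in\operatorname{cone}(n_1,\dots,n_k)\text{ has }\langle m,\gamma(n_j)\rangle\le0\text{ for all }j.\tag{6.1}$$
Indeed, such an $m$ would give $0\ge\langle m,X\rangle\ge\langle m,W\rangle$ on an initial time interval, which is impossible. By Lemma 6.1, (6.1) holds for $k=2$.

*Step 1: planes.* Let $E$ be a two-dimensional subspace, and let $n(\vartheta)$ be its unit vector at angle $\vartheta$. Let $\beta(\vartheta)$ be the angle of the projection of $\gamma(n(\vartheta))$ onto $E$, chosen with $|\beta(\vartheta)-\vartheta|<\pi/2$. If $\vartheta_1<\vartheta_2<\vartheta_1+\pi$, then
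$$\beta(\vartheta_2)<\beta(\vartheta_1)+\pi.\tag{6.2}$$
Otherwise the angle $(\beta(\vartheta_1)+\beta(\vartheta_2))/2$ lies between $\vartheta_1$ and $\vartheta_2$, and the corresponding unit vector violates (6.1).

By continuity, $\beta(\vartheta+\pi)\le\beta(\vartheta)+\pi$. Since $\beta(\vartheta+2\pi)=\beta(\vartheta)+2\pi$, equality holds. Then (6.2) shows that $\beta$ is strictly increasing. So the projected rule is an odd homeomorphism of the unit circle of $E$. This proves (a) for $d=2$.

Let $d\ge3$, and put $\hat\gamma(n)=\gamma(n)/\langle\gamma(n),n\rangle$. The projections of $\hat\gamma(n)$ and $-\hat\gamma(-n)$ onto any plane containing $n$ are parallel and have $n$-component one, so they coincide. Hence $\gamma$ is odd.

By Step 1, on a face of codimension two the set $P_\Phi C(y)$ does not contain $0$. By Lemma 6.1, $\ell$ does not charge such faces. Applying the lemma also in codimension three, we obtain (6.1) for $k=3$.

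*Step 2: great circles go to great circles.* Let $n_1,n_2,n_3\in E$ be unit vectors whose convex hull is a triangle with $0$ in its interior. By Step 1, a combination of the $\gamma(n_j)$ with positive coefficients is orthogonal to $E$.

Suppose the $\gamma(n_j)$ are linearly independent, and choose $m$ with $\langle m,\gamma(n_j)\rangle=-1$ for all $j$. Then $m\notin E$. For $t>0$ the vectors
$$n_j^t=(n_j+tm)/|n_j+tm|$$
are linearly independent, and their cone contains $m$. For small $t$ we have $\langle m,\gamma(n_j^t)\rangle<0$ for all $j$, contrary to (6.1).

So the $\gamma(n_j)$ are dependent. The first two are independent by Step 1, and therefore $\gamma(n_3)$ lies in their span. Now vary $n_3$, change the signs of $n_1$ and $n_2$, and use oddness. It follows that $\gamma$ maps the whole unit circle of $E$ into one great circle. It does so continuously and injectively, hence onto.

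*Step 3: linearity.* By Step 1, $\gamma$ induces an injection of the projective space of $\mathbb R^d$. It is onto, because $\gamma$ is homotopic to the identity, and it maps lines onto lines. The fundamental theorem of projective geometry [2, Chapter II] says that such a bijection of a real projective space of dimension at least two comes from an invertible matrix $\Gamma$. Thus $\gamma(n)=\pm\Gamma n/|\Gamma n|$. The sign is constant by continuity and can be absorbed in $\Gamma$. Finally $\langle\gamma(n),n\rangle>0$ makes $\Gamma$ positive definite. Q.E.D.

### 6.3. A convex body with no large deviations principle

A rule that is not admissible may still satisfy (S) in a particular body. The following example shows that this is not enough. It places different boundary features at widely separated scales, an idea used for Robin eigenvalues in Lipschitz domains by Dietze and Pankrashkin [7].

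In $\mathbb R^3$ let $\nu_i=(i-2,1,0)$ for $i=0,1,2,3$, and let $e_3=(0,0,1)$. Fix a smooth $\chi:\mathbb S^2\to[0,1]$ that equals $1$ near the directions of $\nu_0,\nu_2$ and $0$ near those of $\nu_1,\nu_3$.

**Theorem 6.3.** *Let $0<\mu\le1/30$, $b=\nu_2$, $\sigma=\mathrm{Id}$, $T=1$, and*
$$\gamma(n)=\frac{n+\mu\chi(n)e_3}{|n+\mu\chi(n)e_3|}.$$
*There is a convex body $G\ni0$ on which $\gamma$ satisfies (S), so that the SDER has solutions from $0$, but no family of such solutions satisfies (1.1) with any functional.*

**Proof.** We shall choose $\theta>0$ small, then $s_0\in(0,\theta)$ small. Put $s_k=3^{-k}s_0$. For parameters $0<\tau_k\le s_0$ and $0<\delta_k<\tau_ks_k/2$, let $p_k(y)=\langle\nu_1,y\rangle+\tau_k(y_3-s_k)$, and define
$$\begin{aligned}G_0&=\{y\in[-1,1]^3:\langle\nu_0,y\rangle\le0,\ \langle\nu_3,y\rangle\le0\},\\G_k'&=G_{k-1}\cap\{p_k\le0\},\\G_k&=G_k'\cap\{p_k(y)+\langle\nu_3,y\rangle\le-\delta_k\}.\end{aligned}$$
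The facets that meet the open cube have normals parallel to $\nu_0$, $\nu_1+\tau_je_3$, $2\nu_2+\tau_je_3$ or $\nu_3$. We call these types $0,1,2,3$. For small $\theta$, $\chi=1$ on types $0,2$ and $\chi=0$ on types $1,3$. The first cut creates an edge between types $1$ and $3$, and the second removes it.

All these sets contain $0$ and the ball of radius $1/5$ about $(0,-\frac12,0)$. For any convex body between this ball and the cube, $\operatorname{conv}n(y)$ has distance at least $1/15$ from the origin. Normalizing its nearest point gives $e\in n(y)$ with $\langle e,n\rangle\ge1/15$ for all $n\in n(y)$. So (S) holds with $c=1/31$.

By (S) and Lemma 6.1, a solution of the SDER in one of the polytopes is also a solution for the smaller field that uses only the normals of facets. We apply section 3 to that field.

*Step 1: in $G_k$, every path with $\|\phi\|\le\theta$ has action at least $\theta^2/2$.* Otherwise there is such a path starting at $0$ with
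$$v:=\dot\phi=b+u-m-\mu\lambda e_3,\qquad\|u\|_{L^2}\le\theta.$$
Here $m=\sum\lambda_jn_j$ is a nonnegative combination of the normals of facets containing $\phi(t)$, and $\lambda$ is the sum of the coefficients of types $0$ and $2$. By Lemma 2.4, $\sum\lambda_j$ and $v$ are bounded in $L^2$ by an absolute constant. Also $0\le m_3\le\theta\sum\lambda_j$. The third coordinate gives
$$\mu\int_0^1\lambda\,dt\le2\theta.$$

Let a bar denote projection onto the first two coordinates. By (2.1), $\langle m,v\rangle=0$, and so
$$|\bar v|^2=v_2+\langle\bar u,\bar v\rangle+m_3v_3.$$
Hence $\int|\bar v|^2\le C\theta$ and $\int|b-\bar m|\le C\sqrt\theta$, with $C$ absolute.

No point of $G_k$ lies on facets of both types $1$ and $3$. So $\bar m$ is always within $\lambda$ of one of the lines $\mathbb R\nu_1$, $\mathbb R\nu_3$. Both lines have distance $2^{-1/2}$ from $b$. Therefore
$$2^{-1/2}\le C\sqrt\theta+2\theta/\mu.$$
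We fix $\theta$ so small that this is false. The choice does not depend on $k$ or on the other parameters.

*Step 2: in $G_k'$ it is cheap to stay near $0$.* At $(0,0,s_k)$ all the cuts with index less than $k$ hold strictly. So for small $t>0$ the point $q=(t,-t,s_k+2t/\tau_k)$ lies on exactly two facets, of types $1$ and $3$, and $|q|\le s_0$. Reflection on these facets is normal, so (U) holds at $q$ by the proof of Lemma 2.1. Moreover $b+\tau_ke_3/2\in D(q)$.

Let $\phi$ go from $0$ to $q$ in time $s_0$, through the interior as in (3.4), and then rest at $q$. Its norm and its action are at most $Cs_0$. Fix $s_0$ so small that $\|\phi\|<\theta/4$ and the action is at most $\theta^2/5$. The bound (3.1) applies to this path.

*Step 3: choice of scales.* The bounds (iii) and (3.1) hold for every family of solutions, hence uniformly in the choice of solution. So there are $\varepsilon_k',\varepsilon_k<1/k$ such that
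$$\inf P\{\|X^{\varepsilon_k'}\|<\theta/2\}>e^{-\theta^2/(4\varepsilon_k'^2)}\quad\text{in }G_k',\tag{6.3}$$
$$\sup P\{\|X^{\varepsilon_k}\|\le\theta\}<e^{-\theta^2/(3\varepsilon_k^2)}\quad\text{in }G_k,\tag{6.4}$$
the infimum and supremum being over all solutions from $0$.

Each of these inequalities persists for all convex bodies containing $0$ in some closed Hausdorff neighborhood of the polytope. To see this, let such bodies converge to the polytope. Limits of their normals are normals of the polytope, so solutions in them are $\delta$-solutions for the full field of $\gamma$ on the polytope, with $\delta\to0$. As in Lemma 5.2, at a fixed noise level they are tight and their limits solve the SDER. The portmanteau theorem now applies, since the set of paths in (6.3) is open and that in (6.4) is closed.

As $\tau_k\to0$ we have $G_k'\to G_{k-1}$, because $\nu_1=(2\nu_0+\nu_3)/3$. As $\delta_k\to0$ we have $G_k\to G_k'$. Choose $\tau_1,\delta_1,\tau_2,\dots$ successively, so that each new polytope is interior to all the neighborhoods already selected. Then $G=\bigcap G_k$ belongs to all of them, and it satisfies (S). For any family of solutions in $G$,
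$$\limsup_{\varepsilon\to0}\varepsilon^2\log P\{\|X^\varepsilon\|\le\theta/2\}\ge-\frac{\theta^2}4>-\frac{\theta^2}3\ge\liminf_{\varepsilon\to0}\varepsilon^2\log P\{\|X^\varepsilon\|<\theta\}.$$
The closed set on the left is contained in the open set on the right. So (1.1), with any functional, would give the opposite inequality. Q.E.D.
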